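\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,latexsym}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ci}{{\cal I}}
\newcommand{\ck}{{\cal K}}
\newcommand{\cx}{{\cal X}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{Greedy packing without tokens can be as bad as no packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Stolyar's infinite server system with packing constraints, Poisson arrivals and
exponential service times. The Greedy rule places each arrival so as to minimize the increment
of $\sum_k X_k^{1+\alpha}$, where $X_k$ counts the servers in configuration $k$. Stolyar proved
asymptotic optimality for a version of the rule that reserves places with {\em tokens}. For given
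packing constraints and small $\alpha$, that version uses nearly the minimum number of servers
in the large-scale steady state, whatever the arrival and service rates.

We show that without tokens this guarantee fails as badly as it can. For any $B\ge 3$ and
$\epsilon>0$ we construct vector-packing constraints, allowing at most $B$ customers per server,
with the following property. For {\em every} $\alpha>0$ there are rates under which token-free
Greedy leaves a fraction at least $1-\epsilon$ of the customers alone in their servers, and
occupies at least $B-\epsilon$ times the optimal number of servers. No placement rule loses more
than a factor $B$. With only four customer types and two resources, the loss for large $B$ is
still at least of order $\sqrt B$, both in the number of servers and in Greedy's own objective.
The rates in these examples depend on $\alpha$, and the service rates are far apart.

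We also determine how long tokens must live. If they expire at rate $\mu_0(r)\ge 1$ when the input
rates are scaled by $r$, then asymptotic optimality holds for all systems if and only if
$\mu_0(r)=o(r)$.
\end{abstract}

\section{Introduction}
\label{sec-intro}

A data center has to put each arriving virtual machine on a physical host, and would like to keep
few hosts switched on. Stolyar \cite{St13} modeled this as a service system with infinitely many
servers. Customers of several types arrive, are placed immediately subject to packing constraints,
and leave after independent service times. His {\em Greedy} rule sends an arrival to the place
where it adds least to
$$
\sum_k X_k^{1+\alpha},
$$
where $X_k$ is the number of servers whose content is $k$, and $\alpha>0$ is a parameter. The
attraction of the rule is that it can be run without knowing the arrival or service rates.

Paper \cite{St13} proves that Greedy asymptotically minimizes this objective in a {\em closed}
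system, where a customer that completes service is placed again at once. For the original,
{\em open} system, the theorem is proved for a modified rule, Greedy-DM, in which every departure
creates a placeholder (a {\em token}) to be taken over by a later arrival. It follows that for given
packing constraints one can fix a small $\alpha$ once and for all, and Greedy-DM will use nearly the
minimum number of servers at large scale, {\em for all rates}; see \eqref{eq-dm} below.

The number of tokens is negligible on the fluid scale, and so are the fluctuations that distinguish
the open system from the closed one. One might therefore expect that tokens are needed only for
the proof, and that the theorem extends to Greedy itself. We show that it does not, even
approximately. There are fixed packing constraints for which no value of $\alpha$ is safe: whichever
value is chosen, some rates make token-free Greedy give almost every customer a server of its own,
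although almost all customers could be packed $B$ to a server. An unbounded loss already occurs with
four customer types and two resources. Finally, tokens keep their effect in all systems exactly when
their lifetime is long compared with the time between arrivals.

All the examples rest on one device. Three types of short-lived customers, which carry a small share
of the load, keep opening servers and handing them over to each other. This maintains a stock of
servers that a long-lived customer finds attractive, because joining one of them strictly
{\em decreases} the objective. Soon after it joins, its companions leave. In effect the long-lived
customer has opened a new server, and the rule has recorded this as a gain.

These are worst-case results. The packing constraints are chosen first, then $\alpha$, then the
rates, and then the scale goes to infinity. This is the order relevant to a designer who knows the
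hardware but not the traffic. We make no claim about the limit $\alpha\to0$ with the rates held
fixed.

\subsection{Previous work}

The closest work is \cite{St13}. Its Section 6 explains why the closed-system proof breaks down in
the open system: when a configuration is absent on the fluid scale, arrivals may fail to refill the
places that departures create in it. That observation is the starting point of our construction.
Paper \cite{St13} does not say whether the conclusion of the theorem fails along with the proof, and
to our knowledge no lower bound for the token-free rule has been published. Stolyar and Zhong
\cite{SZ13} introduced a greedy rule with sublinear safety stocks (GSS), and for the open system they
also analyze only a version with tokens.

Other algorithms for this model need no tokens. The randomized rule GRAND$(aZ)$ of \cite{SZ15} has a
limiting steady state that depends on the rates only through the loads, and is near-optimal for
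small $a$; see \cite{SZ21} for a version with a sublinear optimality gap. So the loss that we exhibit
is due to the Greedy rule and not to the model. A generalization of the model to time-varying item
sizes is treated in \cite{HXW}.

In adversarial dynamic bin packing, lower bounds are commonly obtained by using short items to open
bins which long items then keep open \cite{LTC14,MAMR23}. Our examples share this broad idea. There,
however, the adversary chooses the order and timing of the items. Here the input flows are
independent and stationary Poisson, and the bad pattern has to be sustained by the algorithm itself.

As for technique, we record the availability of scarce configurations along with the fluid state,
in the spirit of the averaging method of Kurtz \cite{Ku92} and Hunt and Kurtz \cite{HK94}. An
entropy-like Lyapunov function, of which we use a variant in Section~\ref{sec-four}, was applied to
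this model in \cite{SZ15}.

\section{Model and main results}
\label{sec-model}

The model is that of \cite{St13}. There is a finite set $\ci$ of customer types. In the system with
scale parameter $r$, type $i$ customers arrive as a Poisson flow of rate $\lambda_i r$, and have
exponential service times of rate $\mu_i$. All flows and service times are independent. We call
$\rho_i=\lambda_i/\mu_i>0$ the {\em load} of type $i$. (We do not normalize $\sum_i\rho_i$; this
only rescales $r$.)

The content of a server is its {\em configuration} $k=\{k_i,\ i\in\ci\}$, where $k_i$ is the number
of type $i$ customers in it. The allowed configurations form a finite set $\bar\ck$, which contains
all unit vectors $e_i$ and is closed under the removal of customers. Let $\ck=\bar\ck\setminus\{0\}$
and $|k|=\sum_ik_i$. We call $B=\max_{k\in\ck}|k|$ the {\em capacity}. The set $\bar\ck$ is of
{\em vector-packing} type if it consists of the non-negative integer solutions of finitely many
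inequalities $\sum_i k_is_{in}\le C_n$, one for each resource $n$, with all $s_{in}>0$.

The state is $X=\{X_k,\ k\in\ck\}$, where $X_k$ counts the servers in configuration $k$; empty
servers are unlimited. An {\em edge} is a pair $(k,i)$ with $k\in\ck$ and $k_i\ge1$. An arrival along
it turns a server $k-e_i$ into $k$, and a departure along it does the reverse. The edge is
{\em available} if $k=e_i$ or $X_{k-e_i}>0$. For $\alpha>0$ and $x\in\R_+^{|\ck|}$, with the
convention $x_0=0$, put
$$
N(x)=\sum_{k\in\ck}x_k,\qquad F(x)=\frac1{1+\alpha}\sum_{k\in\ck}x_k^{1+\alpha},\qquad
\Delta_{k,i}(x)=x_k^\alpha-x_{k-e_i}^\alpha .
$$

\begin{definition}[Greedy disciplines, \cite{St13}]
Under {\em Greedy-D}, a type $i$ arrival uses an available edge $(k,i)$ with the least
$\Delta_{k,i}(X)$. Under {\em Greedy-I}, it uses an available edge giving the least increment of
$F(X)$. Ties are resolved by any fixed rule. We refer to either discipline as {\em token-free
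Greedy}.

Under {\em Greedy-DM}, the departure of a type $i$ customer is followed at once by the placement of a
type $i$ token according to Greedy-D. In all placement decisions tokens count as customers. A type $i$
arrival replaces a type $i$ token if there is one, and is placed by Greedy-D otherwise. Each token
expires at rate $\mu_0>0$, without creating a new token.
\end{definition}

Each discipline defines a Markov chain with a unique stationary distribution. Let $x^r(\infty)$ be
the stationary value of $X/r$, where tokens are not counted. The stationary number of type $i$
customers is Poisson with mean $\rho_ir$. Hence all moments of $N(x^r(\infty))$ are bounded in $r$,
and every limit in distribution of $x^r(\infty)$ lies in the compact set
$$
\cx=\Big\{x\in\R_+^{|\ck|}~\Big|~\sum_kk_ix_k=\rho_i\ \ \forall i\Big\}.
$$
Let $N^*=\min_{\cx}N$, let $x^*$ be the unique minimizer of $F$ on $\cx$, and let $F^*=F(x^*)$.

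Theorem 12 of \cite{St13} states that under Greedy-DM, for any system and any fixed $\alpha,\mu_0>0$,
the scaled number of tokens vanishes and $x^r(\infty)\Rightarrow x^*$. If $x'$ minimizes $N$ on
$\cx$, then $\|x^*\|_{1+\alpha}\le\|x'\|_{1+\alpha}\le N^*$. So H\"older's inequality gives
\begin{equation}
\label{eq-dm}
\lim_{r\to\infty}\E N(x^r(\infty))=N(x^*)\le|\ck|^{\alpha/(1+\alpha)}N^*
\qquad\mbox{under Greedy-DM.}
\end{equation}
The factor does not involve the rates, and tends to $1$ as $\alpha\to0$. At the other extreme,
\begin{equation}
\label{eq-trivial}
\E N(x^r(\infty))\le\sum_i\rho_i\le BN^*\qquad\mbox{under any discipline,}
\end{equation}
including the one that never lets two customers share a server.

The {\bf main results} of the paper are the following.\\
{\em
(a) There are configuration sets with four types, two resources and capacity $B$ such that, for every
$\alpha>0$, all large $B$ and suitable rates, token-free Greedy asymptotically exceeds both $N^*$ and
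$F^*$ by a factor at least of order $\sqrt B$. The constants are uniform in $\alpha\in(0,1]$.
(Theorem~\ref{th-four}.)\\
(b) For any $B\ge3$ and $\epsilon>0$ there is one vector-packing configuration set of capacity $B$ such
that, for every $\alpha>0$ and suitable rates, token-free Greedy asymptotically exceeds $N^*$ by a
factor at least $B-\epsilon$. (Theorem~\ref{th-sharp}.)\\
(c) Greedy-DM with expiry rate $\mu_0(r)\ge1$ satisfies $x^r(\infty)\Rightarrow x^*$ for all systems if
and only if $\mu_0(r)/r\to0$. (Theorem~\ref{th-tokens}.)
}

Together with \eqref{eq-dm} and \eqref{eq-trivial}, result (b) shows that for every $B\ge3$
$$
\sup_{\bar\ck\ \mathrm{of\ capacity}\ B}\ \ \inf_{\alpha>0}\ \ \sup_{\{\lambda_i,\mu_i\}}\ \
\liminf_{r\to\infty}\frac{\E N(x^r(\infty))}{N^*}
=\left\{\begin{array}{ll}1&\mbox{for Greedy-DM,}\\ B&\mbox{for token-free Greedy.}\end{array}\right.
$$

{\bf Remark.} In our examples distinct configurations use distinct vectors of resources. The
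disciplines of \cite[Section 7]{St13}, which aggregate configurations with equal resource usage, then
coincide with the ones above. So the lower bounds apply to them as well.

\subsection{Basic notation and conventions}

Configurations are written as words in the types: for example, $ab=e_a+e_b$ and $d^n=ne_d$. Thus $x_a$
is the scaled number of servers that hold one type $a$ customer and nothing else. We call $x_k$ the
{\em mass} of $k$, and omit the argument of $\Delta_{k,i}$ when it is $x$. The indicator of a condition
is $I\{\cdot\}$, $\E[\xi;A]$ is the expectation of $\xi$ over the event $A$, and $\Rightarrow$ is
convergence in distribution. Relations between random variables are understood to hold with
probability $1$. Numbered statements of \cite{St13} refer to its arXiv version.

\section{Stationary limits with separated time scales}
\label{sec-limits}

Fix $\bar\ck$, $\alpha$ and the loads. Give each type a {\em level} $\ell(i)\in\{1,2,3\}$, and for
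$\nu\in(0,1)$ set
\begin{equation}
\label{eq-rates}
\mu_i=\nu^{\ell(i)},\qquad\lambda_i=\rho_i\nu^{\ell(i)} .
\end{equation}
Level $1$ is the fastest. The loads, and hence $\cx$, $N^*$ and $F^*$, do not depend on $\nu$.

In the stationary system with parameters $(\nu,r)$ under token-free Greedy, consider the triple
$(x,S,J)$. Here $x=x^r(\infty)$; $S=\{0\}\cup\{k\,|\,X_k>0\}$ is the set of configurations that are
present; and $J=\{J_i\}$, where $(J_i,i)$ is the edge that a type $i$ arrival would use in the current
state. The components $S$ and $J$ take finitely many values, so the distributions of the triple are
tight.

\begin{definition}[Limit law]
Take a sequence $\nu\downarrow0$. For each $\nu$ in it, take a weak limit of the distributions of
$(x,S,J)$ along some sequence $r\to\infty$. Any weak limit point of these limits, as $\nu\downarrow0$,
is called a {\em limit law}. The form of Greedy and the tie-breaking rule may vary with $\nu$ and $r$.
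\end{definition}

Under a limit law, $S$ may contain configurations of zero mass. These are the ones that drive our
construction.

For a smooth function $\Phi(x)$, write
$\partial_{k,i}\Phi=\partial\Phi/\partial x_k-\partial\Phi/\partial x_{k-e_i}$, the second term being
absent if $k=e_i$. We say that level $\ell$ {\em preserves} $\Phi$ if $\partial_{k,i}\Phi\equiv0$ for all
edges with $\ell(i)=\ell$. The {\em level $\ell$ drift} of $\Phi$ is
$$
G_\ell\Phi=\sum_{i:\ \ell(i)=\ell}\Big[\rho_i\,\partial_{J_i,i}\Phi(x)
-\sum_{k:\ k_i\ge1}k_ix_k\,\partial_{k,i}\Phi(x)\Big].
$$

\begin{lem}
\label{lem-limit}
Any limit law has the following properties.\\
(i) We have $x\in\cx$, and $S$ contains $0$ and every $k$ with $x_k>0$. For each $i$, $J_i-e_i\in S$ and
\begin{equation}
\label{eq-price}
\Delta_{J_i,i}=\pi_i,\qquad\mbox{where}\quad\pi_i=\min\{\Delta_{k,i}~|~k-e_i\in S\}.
\end{equation}
(ii) If $\Phi$ is twice continuously differentiable on a neighborhood of $\R_+^{|\ck|}$ and is preserved
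by all levels below $\ell$, then $\E\,G_\ell\Phi=0$.\\
(iii) Let $g$ and $g'$ be linear functions of $x$, both preserved by all levels below $\ell$, and let $g'$
(which may be zero) be preserved by level $\ell$ too. Then
\begin{equation}
\label{eq-cond}
\E[G_\ell\,g~|~g,g']=0 .
\end{equation}
In particular, an event determined by $(g,g')$ has probability zero if $G_\ell\,g>0$ on it, or if
$G_\ell\,g<0$ on it.
\end{lem}

We call $\pi_i$ the {\em price} of type $i$.

{\em Proof.} (i) The inclusion $x\in\cx$ holds already after $r\to\infty$. The other properties define a
closed set of triples. Under Greedy-D they hold before the limit, because
$\Delta_{k,i}(X)=r^\alpha\Delta_{k,i}(x)$. Under Greedy-I, the increment of $F(X)$ along $(k,i)$, divided by
$r^\alpha$, differs from $\Delta_{k,i}(x)$ by a quantity that vanishes as $r\to\infty$, uniformly on bounded
sets of $x$. So \eqref{eq-price} holds in the limit in this case too.

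(ii) Multiply $\Phi$ by a smooth compactly supported function equal to $1$ near $\cx$. By Taylor's formula,
the generator of the chain applied to this modified $\Phi$ equals
$$
\sum_{j=1}^3\nu^jG_j\Phi+O\big((1+N(x))/r\big).
$$
Its stationary mean is zero, since the function is bounded and the total jump rate has finite mean. Each
$G_j\Phi$ is a bounded continuous function of $(x,S,J)$. Thus $\sum_j\nu^j\E\,G_j\Phi=0$ after
$r\to\infty$. At this point $x\in\cx$, so the modification has no effect, and the terms with $j<\ell$
vanish. Divide by $\nu^\ell$ and let $\nu\downarrow0$.

(iii) Applying (ii) to $\Phi=g^{m+1}(g')^n$ gives $\E[g^m(g')^nG_\ell\,g]=0$ for all integers $m,n\ge0$.
Since $(g,g')$ is bounded, this implies \eqref{eq-cond}.
$\Box$

The next lemma takes us back from limit laws to systems with fixed rates.

\begin{lem}
\label{lem-transfer}
Let $\Psi(x)$ be continuous, of at most polynomial growth, and suppose that $\E\Psi(x)>C$ under every limit
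law. Then for all sufficiently small $\nu$, with the rates \eqref{eq-rates}, token-free Greedy with any
tie-breaking rule satisfies $\liminf_{r\to\infty}\E\Psi(x^r(\infty))>C$.
\end{lem}

{\em Proof.} Otherwise the $\liminf$ is at most $C$ for a sequence $\nu\downarrow0$. For each such $\nu$
choose a sequence of $r$ along which the $\liminf$ is attained and $(x,S,J)$ converges in distribution. By
uniform integrability $\E\Psi(x)\le C$ in each of these limits. Since $\cx$ is compact, the same inequality
holds for a limit law, which is a contradiction.
$\Box$

\section{Three fast types that make a price negative}
\label{sec-device}

Let $0<h\le1/8$, and put
\begin{equation}
\label{eq-theta}
\theta=\frac h5\big(1-(4h)^\alpha\big)^{1/\alpha},\qquad
\delta=\Big(\frac{h\theta}3\Big)^\alpha=\Big(\frac{h^2}{15}\Big)^\alpha\big(1-(4h)^\alpha\big).
\end{equation}

\begin{definition}[The device]
A system {\em contains the device with parameter $h$} if it has exactly three level $1$ types $a,b,c$, with
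$$
\rho_a=1/h,\qquad\rho_b=\theta,\qquad\rho_c=1,
$$
and a level $2$ type $d$, such that the configurations containing at least one of $a,b,c$ are exactly
$$
a,\quad b,\quad c,\quad ab,\quad bc,\quad bd,\quad cd,\quad bcd .
$$
The load of $d$, the other types and the other configurations are arbitrary.
\end{definition}

The device is designed to move servers along the path
\begin{equation}
\label{eq-path}
0\ \to\ a\ \to\ ab\ \to\ b\ \to\ bc\ \to\ bcd\ \to\ \cdots\ \to\ d .
\end{equation}
The rare type $b$ always joins the plentiful type $a$. When $a$ leaves, the server is in configuration $b$,
which has zero mass because both $a$ and $c$ take it at the first opportunity. A fixed fraction of these
races is won by $c$, so $bc$ has positive mass. On the other hand $bcd$ has zero mass, since it is created
slowly and destroyed quickly. This makes $\Delta_{bcd,d}$ negative.

Denote
$$
z=x_d+x_{bd}+x_{cd}+x_{bcd},\qquad\Omega=\{z\le1+h\}.
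$$
Level $1$ preserves $z$.

\begin{lem}
\label{lem-device}
If the system contains the device, then under any limit law
$$
\pi_d\le-\delta\ \ \mbox{on }\Omega,\qquad\qquad x_d\ge4h/5\ \ \mbox{outside }\Omega .
$$
\end{lem}

{\em Proof.} The conservation laws for $a,b,c$ read
$$
x_a+x_{ab}=1/h,\qquad x_b+x_{ab}+x_{bc}+x_{bd}+x_{bcd}=\theta,\qquad x_c+x_{bc}+x_{cd}+x_{bcd}=1 .
$$
Put $\Gamma=2^{-\alpha}-(2h)^\alpha=2^{-\alpha}(1-(4h)^\alpha)$. By \eqref{eq-theta},
\begin{equation}
\label{eq-gap}
5\theta<h,\qquad\delta<(3\theta)^\alpha<\Gamma .
\end{equation}
Outside $\Omega$ we have $x_d\ge z-1-\theta\ge4h/5$, as claimed. From now on we work on $\Omega$, and use
Lemma~\ref{lem-limit}(iii) with $\ell=1$ and $g'=z$.

{\em Step 1: type $b$ always joins $a$.} Since $x_a\ge1/h-\theta\ge1/(2h)$, we have $a\in S$ and
$$
\Delta_{ab,b}\le\theta^\alpha-(2h)^{-\alpha}=\theta^\alpha-h^{-\alpha}\Gamma-2^\alpha<-2^\alpha .
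$$
The other edges of type $b$ start from $0$, $c$, $d$ or $cd$. These have mass at most $2$, so on those edges
$\Delta\ge-2^\alpha$. Hence $J_b=ab$.

For $g=x_{bd}+x_{bcd}$ we now have $G_1g=-g$, so $x_{bd}=x_{bcd}=0$. Then $G_1x_{bcd}=I\{J_c=bcd\}$. This has
mean zero over $\Omega$, so $J_c\ne bcd$.

{\em Step 2: configuration $b$ has zero mass.} We have $\Delta_{ab,a}\le\theta^\alpha<x_a^\alpha=\Delta_{a,a}$.
So $J_a=ab$ if and only if $b\in S$. When $x_b>0$, this gives
$G_1x_b\le-1/h+x_{ab}+x_{bc}\le-1/h+\theta<0$. Therefore $x_b=0$.

By Steps 1 and 2, on $\Omega$ we have
$$
x_{ab}+x_{bc}=\theta,\qquad x_c=1-x_{cd}-x_{bc},\qquad x_d=z-x_{cd},\qquad J_c\in\{c,bc,cd\},
$$
and the drifts that we need are
\begin{align}
G_1x_b&=\theta-h^{-1}I\{b\in S\}-I\{J_c=bc\},\label{eq-Gb}\\
G_1x_{bc}&=I\{J_c=bc\}-2x_{bc},\label{eq-Gbc}\\
G_1x_{cd}&=I\{J_c=cd\}-x_{cd}.\label{eq-Gcd}
\end{align}

{\em Step 3: the case $z\le2\theta$.} Here $x_{cd}\le2h$ and $x_c\ge1-3\theta\ge1/2$. So $c\in S$ and
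$\pi_d\le\Delta_{cd,d}\le-\Gamma<-\delta$. In the remaining steps we work on the event $2\theta<z\le1+h$.

{\em Step 4: type $c$ joins $b$ whenever it can.} We have $\Delta_{cd,c}=D(x_{cd})$, where
$D(u)=u^\alpha-(z-u)^\alpha$ is strictly increasing on $[0,z]$. If $1-5\theta\le u\le z$, then $u\ge1/2$ and
$z-u\le2h$. Thus
\begin{equation}
\label{eq-D}
D(u)\ge\Gamma>(3\theta)^\alpha\qquad\mbox{for }1-5\theta\le u\le z .
\end{equation}

Suppose $x_{cd}>1-3\theta$. Then $x_c<3\theta$, so $\Delta_{c,c}<\Delta_{cd,c}$ by \eqref{eq-D}. Hence
$J_c\ne cd$, and $G_1x_{cd}<0$ by \eqref{eq-Gcd}. This event therefore has probability zero. So
$x_c\ge3\theta-x_{bc}\ge2\theta$, that is,
\begin{equation}
\label{eq-c1}
\Delta_{c,c}\ge(2\theta)^\alpha .
\end{equation}

Since $D(0)<0$ and $D(z)>(2\theta)^\alpha$, there is a unique $u^*=u^*(z)\in(0,z)$ with
$D(u^*)=(2\theta)^\alpha$. By \eqref{eq-D}, $u^*<1-5\theta$. Take $g=x_{cd}-x_b$, whose value is $x_{cd}$, and
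suppose $g<u^*$. Then $x_d>0$, so $d\in S$; also $\Delta_{cd,c}<(2\theta)^\alpha\le\Delta_{c,c}$. Hence
$J_c\in\{bc,cd\}$, and by \eqref{eq-Gb} and \eqref{eq-Gcd},
$$
G_1g=1+h^{-1}I\{b\in S\}-x_{cd}-\theta>0 .
$$
This event has probability zero as well. So $x_{cd}\ge u^*$, that is,
\begin{equation}
\label{eq-c2}
\Delta_{cd,c}\ge(2\theta)^\alpha .
\end{equation}
Since $\Delta_{bc,c}\le\theta^\alpha$, it follows from \eqref{eq-c1} and \eqref{eq-c2} that $J_c=bc$ if and only
if $b\in S$.

{\em Step 5: the mass of $bc$.} Let $\beta=h/(1+h)$ and $g=x_{bc}+\beta x_b$, whose value is $x_{bc}$. By
\eqref{eq-Gb}, \eqref{eq-Gbc} and Step 4,
$$
G_1g=(1-\beta-\beta/h)\,I\{b\in S\}+\beta\theta-2x_{bc}=\beta\theta-2g .
$$
Now \eqref{eq-cond} gives $x_{bc}=\beta\theta/2\ge h\theta/3$. In particular $bc\in S$. As $x_{bcd}=0$, we obtain
$\pi_d\le\Delta_{bcd,d}\le-(h\theta/3)^\alpha=-\delta$.
$\Box$

\section{Four types and two resources. Unbounded loss}
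\label{sec-four}

For an integer $B\ge3$, let $\bar\ck_B$ be the set of configurations of four types $a,b,c,d$ that satisfy
\begin{align*}
Bk_a+\tfrac12k_b+(B-1)k_c+k_d&\le B+\tfrac12,\\
\tfrac12k_a+(B-1)k_b+\tfrac12k_c+k_d&\le B+\tfrac12 .
\end{align*}
These constraints force $k_a+k_c\le1$ and $k_b\le1$. They force $k_d=0$ if $a$ is present, and $k_d\le1$ if $b$
or $c$ is present. The configurations $ab$, $bcd$ and $d^B$ satisfy them, and so are the maximal ones. Thus the
non-zero configurations are the eight listed in the device and $d,d^2,\ldots,d^B$. Their resource vectors are all
different, and the capacity is $B$.

\begin{thm}
\label{th-four}
Let $\alpha>0$, $\bar\alpha=\max\{\alpha,1\}$ and $B\ge10^{4\bar\alpha}$. There are rates $\{\lambda_i,\mu_i\}$,
depending on $\alpha$ and $B$, such that token-free Greedy on $\bar\ck_B$ satisfies
$$
\liminf_{r\to\infty}\E N(x^r(\infty))\ge\frac{\sqrt B}{3200\,\bar\alpha}\,N^*,\qquad
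\liminf_{r\to\infty}\E F(x^r(\infty))\ge\kappa\sqrt B\,F^*,
$$
where $\kappa>0$ depends only on $\bar\alpha$.
\end{thm}

We have not tried to optimize the constants. We use the device with $h=1/8$, and take $\rho_d=B/40$. Then
$\delta=960^{-\alpha}(1-2^{-\alpha})$ and $4h/5=1/10$. Putting each $b$ with an $a$, each $c$ alone, and the $d$'s
in full servers shows that
\begin{equation}
\label{eq-opt-four}
N^*\le8+1+1/40<10,\qquad(1+\alpha)F^*\le(N^*)^{1+\alpha}<10^{1+\alpha}.
\end{equation}
In this section we write $x_n$ for the mass of $d^n$, and put $\tau=1/(2\bar\alpha\sqrt B)$. We first show that a
type $d$ customer joins others of its type only when this moves the server to a less common configuration.

\begin{lem}
\label{lem-slope}
Under any limit law, if $J_d=d^n$ with $n\ge2$, then $x_{n-1}>0$ and $x_n\le e^{-\tau}x_{n-1}$.
\end{lem}

{\em Proof.} Let $M=\max_{1\le j\le B}x_j$ and $\gamma=(1-2^{-\alpha})/\sqrt B$. We claim that
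\begin{equation}
\label{eq-price-d}
\pi_d\le-\gamma\,\big(\max\{M,1/10\}\big)^\alpha .
\end{equation}
If $M<1/10$, then $x_1<1/10$, and Lemma~\ref{lem-device} gives $\pi_d\le-\delta$. This implies
\eqref{eq-price-d}, because $\sqrt B\ge96^\alpha$.

Suppose $M=x_m\ge1/10$, and let $L=\lfloor\sqrt B\rfloor$. From $mM\le\rho_d$ we get $m\le B/4$, so $m+L\le B$. If
$x_j>M/2$ for all $m\le j\le m+L$, then
$$
\rho_d\ge\sum_{j=m}^{m+L}jx_j>\frac{(L+1)(L+2)}{40}>\frac B{40},
$$
which is false. So there is a first $m'\in(m,m+L]$ with $x_{m'}\le M/2$. The edges $(d^j,d)$ with $m<j\le m'$ all
start from configurations of positive mass. There are at most $L$ of them, and their $\Delta$'s add up to at most
$-(1-2^{-\alpha})M^\alpha$. One of them has $\Delta\le-\gamma M^\alpha$, which proves \eqref{eq-price-d}.

If $J_d=d^n$, then $x_n^\alpha-x_{n-1}^\alpha=\pi_d$. By \eqref{eq-price-d}, $x_{n-1}>0$ and
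$x_n^\alpha\le(1-\gamma)x_{n-1}^\alpha$. So $x_n\le e^{-\gamma/\alpha}x_{n-1}$. Finally $\gamma/\alpha\ge\tau$, since
$1-2^{-\alpha}\ge\min\{\alpha,1\}/2$.
$\Box$

Let $s=\sum_{n\ge2}x_n$, so that $z+s$ is the mass of the servers that contain type $d$.

\begin{lem}
\label{lem-entropy}
Under any limit law, $\E(z+s)\ge v$, where $v=\sqrt B/(320\,\bar\alpha)$.
\end{lem}

{\em Proof.} Level $1$ preserves $x_2,\ldots,x_B$. For $n\ge2$, Lemma~\ref{lem-limit}(ii) applied to
$\sum_{j\ge n}x_j$ gives
\begin{equation}
\label{eq-cut}
\rho_d\,\pr\{J_d=d^n\}=n\,\E x_n .
\end{equation}
Fix $\xi>0$, put $u_n=x_n+\xi$ and $U=\sum_{n=2}^Bu_n$, and let $H=\sum_{n=2}^Bu_n\log(u_n/U)$. Then
$\partial H/\partial x_n=\log(u_n/U)$ for $n\ge2$. Arrivals along $(d^2,d)$ contribute a non-positive term to $G_2H$.
Dropping it,
$$
G_2H\le-\rho_d\sum_{n=3}^BI\{J_d=d^n\}\log\frac{u_{n-1}}{u_n}
+2x_2\log\frac U{u_2}+\sum_{n=3}^Bnx_n\log\frac{u_{n-1}}{u_n}.
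$$
For any $w>0$ we have $x_n\log(w/u_n)\le x_n(w/u_n-1)\le w-x_n$. So the last two terms add up to at most
$$
2(s-x_2+B\xi)+\sum_{n=3}^Bn(x_{n-1}-x_n+\xi)\le3s+2B^2\xi ,
$$
where we used $\sum_{n=3}^Bn(x_{n-1}-x_n)\le2x_2+s$. Since $\E\,G_2H=0$,
$$
\rho_d\sum_{n=3}^B\E\Big[\log\frac{u_{n-1}}{u_n}\,;\,J_d=d^n\Big]\le3\,\E s+2B^2\xi .
$$
By Lemma~\ref{lem-slope}, on the event $J_d=d^n$ the logarithm is non-negative, and its limit as $\xi\downarrow0$ is at
least $\tau$. Fatou's lemma and \eqref{eq-cut} give
$$
\tau\,\E\sum_{n\ge3}nx_n\le3\,\E s .
$$
But $\sum_{n\ge3}nx_n=\rho_d-z-2x_2\ge\rho_d-2(z+s)$. As $\tau\le1/2$, we obtain $\tau\rho_d\le4\,\E(z+s)$, and
$\tau\rho_d/4=v$.
$\Box$

{\em Proof of Theorem~\ref{th-four}.} By Lemma~\ref{lem-entropy} and \eqref{eq-opt-four}, every limit law has
$\E N(x)\ge v>vN^*/10$.

The servers holding more than $2\rho_d/v=16\bar\alpha\sqrt B$ customers of type $d$ have total mass at most $v/2$. The
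other configurations containing $d$ number at most $16\bar\alpha\sqrt B+3\le17\bar\alpha\sqrt B$, and their expected total
mass is at least $v/2$. By Jensen's inequality,
$$
(1+\alpha)\,\E F(x)\ge\frac{(v/2)^{1+\alpha}}{(17\bar\alpha\sqrt B)^\alpha}
=\frac{\sqrt B}{640\,\bar\alpha\,(10880\,\bar\alpha^2)^\alpha}.
$$
With \eqref{eq-opt-four}, this gives $\E F(x)>\kappa\sqrt B\,F^*$ for $\kappa=(10^6\bar\alpha^2)^{-2\bar\alpha}$. By
Lemma~\ref{lem-transfer}, both bounds of the theorem hold with the rates \eqref{eq-rates} once $\nu$ is small.
$\Box$

\section{Almost every customer alone. The exact worst case}
\label{sec-sharp}

With more types, the trivial bound \eqref{eq-trivial} can be approached.

\begin{thm}
\label{th-sharp}
For any integer $B\ge3$ and any $\epsilon\in(0,1)$ there is a vector-packing configuration set $\bar\ck$ of capacity $B$
with the following property. For every $\alpha>0$ there are rates $\{\lambda_i,\mu_i\}$ such that token-free Greedy
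satisfies
$$
\liminf_{r\to\infty}\E\sum_ix^r_{e_i}(\infty)\ge(1-\epsilon)\sum_i\rho_i,\qquad
\liminf_{r\to\infty}\E N(x^r(\infty))\ge(B-\epsilon)N^* .
$$
\end{thm}

Type $d$ will now be auxiliary too. The device keeps a stock of servers in configuration $d$, and still slower customers
use this stock to obtain servers of their own.

\subsection{The system.}

Choose $h\in(0,1/8]$ so small that, with $\eta=5\sqrt h+2^Bh$,
\begin{equation}
\label{eq-h}
1-B^2\eta-\sqrt h>\max\Big\{(1-\epsilon)\big(1+2\sqrt h\big),\ (B-\epsilon)\Big(\frac1B+2\sqrt h\Big)\Big\}.
\end{equation}
Put $p=h^2/15$, and choose an integer $m$ such that $Q=mBp\ge h^{-2}$.

The system contains the device with parameter $h$, with $\rho_d=\sqrt h\,Q$. In addition there are $mB$ {\em regular}
types, divided into $m$ groups of $B$ types. Each regular type has level $3$ and load $p$, so the total regular load is
$Q$. A server holds at most one customer of each type, and the allowed configurations are the subsets of
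$$
\{a,b\},\qquad\{b,c,d\},\qquad\{d,i\}\ \mbox{for a regular type }i,\qquad\mbox{or one of the groups.}
$$
The capacity is $B$. The set $\bar\ck$, and all loads except $\rho_b$, are independent of $\alpha$.

This set is of vector-packing type. Indeed, it is described by the inequalities $k_i\le1$ for each type, and
$\sum_{i\in T}k_i\le|T|-1$ for each set $T$ of types that is not allowed. Add $|k|/(2B)$ to each left side and $1/2$ to
each right side. All coefficients become positive, and the set of non-negative integer solutions does not change. The
numbers $k_i+|k|/(2B)$, $i\in\ci$, determine $k$, so distinct configurations have distinct resource vectors.

The total load of $a,b,c,d$ is at most $2/h+\sqrt h\,Q\le2\sqrt h\,Q$. Giving these customers separate servers, and
packing the regular customers in full groups, we get
\begin{equation}
\label{eq-opt-sharp}
\sum_i\rho_i\le\big(1+2\sqrt h\big)Q,\qquad N^*\le\Big(\frac1B+2\sqrt h\Big)Q .
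\end{equation}

\subsection{Proof of Theorem~\ref{th-sharp}.}

Recall that $x_d\ge4h/5$ outside the event $\Omega=\{z\le1+h\}$. We first show that $\Omega$ is unlikely.

\begin{lem}
\label{lem-stock}
Under any limit law, $\pr(\Omega)\le5\sqrt h$.
\end{lem}

{\em Proof.} We split $\Omega$ according to the value of $J_d$, which is either in $Z=\{d,bd,cd,bcd\}$ or equal to $di$
for a regular type $i$. We use \eqref{eq-cond} with $\ell=2$ and $g'=0$.

Since $G_2z=\rho_dI\{J_d\in Z\}-z$, we have
$$
\rho_d\,\pr(\Omega\cap\{J_d\in Z\})=\E[z;\Omega]\le2 .
$$
On $\Omega\cap\{J_d=di\}$, Lemma~\ref{lem-device} and \eqref{eq-theta} give
$$
x_{di}^\alpha=x_i^\alpha+\pi_d\le p^\alpha-\delta=(4hp)^\alpha .
$$
Since $G_2x_{di}=\rho_dI\{J_d=di\}-x_{di}$,
$$
\rho_d\,\pr(\Omega\cap\{J_d=di\})\le\rho_d\,\pr\{J_d=di,\ x_{di}\le4hp\}=\E[x_{di};\,x_{di}\le4hp]\le4hp .
$$
Adding up, $\rho_d\,\pr(\Omega)\le2+4hQ\le5hQ$, and $\rho_d=\sqrt h\,Q$.
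$\Box$

\begin{lem}
\label{lem-alone}
Under any limit law, the expected amount of regular customers that share a server with another regular customer is at
most $B^2\eta\,Q$.
\end{lem}

{\em Proof.} Fix a group. Below, $i$ ranges over its types and $k$ over its subsets with $|k|\ge2$. Levels $1$ and $2$
preserve each such $x_k$.

Outside $\Omega$ we have $x_d\ge4h/5=12p/h$, so $\pi_i\le\Delta_{di,i}\le p^\alpha-(12p/h)^\alpha$. Any configuration
containing a regular type has mass at most $p$. Hence, outside $\Omega$, $J_i=k$ implies
\begin{equation}
\label{eq-small}
x_k^\alpha=x_{k-e_i}^\alpha+\pi_i\le p^\alpha\big(2-(12/h)^\alpha\big)\le(hp/12)^\alpha ,
\end{equation}
where we used $2-t\le1/t$ for $t>0$. In particular $x_k\le hp$.

Let
$$
V_k=p\sum_{i\in k}I\{J_i=k\},\qquad W_k=p\sum_{i\notin k}I\{J_i=k+e_i\}
$$
be the rates at which arrivals move servers into and out of $k$. Then $G_3x_k\ge V_k-W_k-Bx_k$, so \eqref{eq-cond} gives
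$$
\E[V_k;\,x_k\le hp]\le\E W_k+Bhp .
$$
By \eqref{eq-small}, $\E V_k\le\E[V_k;\Omega]+\E[V_k;\,x_k\le hp]$.

For $2\le n\le B$ put $A_n=\sum_{|k|=n}\E V_k$, and let $A_{B+1}=0$. We have $\sum_{|k|=n}\E W_k=A_{n+1}$ and
$\sum_kV_k\le Bp$. Summing over the at most $2^B$ subsets of size $n$, and using Lemma~\ref{lem-stock},
$$
A_n\le Bp\,\pr(\Omega)+A_{n+1}+2^BBhp\le A_{n+1}+Bp\,\eta .
$$
Thus $A_n\le B^2p\,\eta$ for all $n$. On the other hand, Lemma~\ref{lem-limit}(ii) applied to $\sum_{|k|\ge n}x_k$ gives
$A_n=n\,\E\sum_{|k|=n}x_k$. Therefore
$$
\E\sum_{|k|\ge2}|k|\,x_k=\sum_{n=2}^BA_n\le B^3p\,\eta .
$$
Summing over the $m$ groups proves the lemma.
$\Box$

{\em Completion of the proof of Theorem~\ref{th-sharp}.} A regular customer that is not alone shares its server either
with another regular customer or with a $d$. The amount of the latter kind is at most $\rho_d=\sqrt h\,Q$. So, under every
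limit law,
$$
\E N(x)\ge\E\sum_{i\in\ci}x_{e_i}\ge\big(1-B^2\eta-\sqrt h\big)Q .
$$
By \eqref{eq-h} and \eqref{eq-opt-sharp}, the right side is strictly greater than both $(1-\epsilon)\sum_i\rho_i$ and
$(B-\epsilon)N^*$. It remains to apply Lemma~\ref{lem-transfer}.
$\Box$

\section{Short-lived tokens. The threshold for optimality}
\label{sec-tokens}

Letting tokens expire faster interpolates between Greedy-DM and Greedy-D. In \cite{St13} the expiry rate is a constant.
The next theorem shows that it may grow at any sublinear speed in $r$, and no faster.

\begin{thm}
\label{th-tokens}
Consider Greedy-DM with expiry rate $\mu_0=\mu_0(r)\ge1$.\\
(i) If $\mu_0(r)/r\to0$, then $x^r(\infty)\Rightarrow x^*$ for every system and every $\alpha>0$.\\
(ii) If $\liminf_r\mu_0(r)/r>0$, then Theorems~\ref{th-four} and \ref{th-sharp} hold for Greedy-DM, with rates that may
also depend on the sequence $\mu_0(\cdot)$.\\
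Consequently, for each $\alpha>0$, the convergence $x^r(\infty)\Rightarrow x^*$ holds for all systems if and only if
$\mu_0(r)/r\to0$.
\end{thm}

For part (i) we use the following characterization of $x^*$, which is Lemma 6 of \cite{St13} with its definitions
written out.

\begin{lem}[\cite{St13}]
\label{lem-SI}
If $x\in\cx$ and $x\ne x^*$, then there are edges $(k,i)$ and $(k',i)$ such that $x_k>0$,
$\Delta_{k',i}(x)<\Delta_{k,i}(x)$, and either $k'=e_i$ or $x_{k'-e_i}>0$.
\end{lem}

Let $T_i$ and $Y_i$ be the stationary numbers of type $i$ tokens and customers. The sum $T_i+Y_i$ is stochastically
dominated by a Poisson variable of mean $\lambda_ir(1/\mu_i+1/\mu_0)$, which is its distribution when tokens are never
replaced (see the proof of \cite[Lemma 11]{St13}). So the generator applied to any function of polynomial growth has
stationary mean zero.

\begin{lem}
\label{lem-T}
We have $\lambda_ir\,\pr\{T_i=0\}=\mu_0\E T_i$ and
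$\mu_0(\E T_i^2)^{1/2}\le\mu_i\sqrt{\rho_ir}+\sqrt{\lambda_ir\mu_0}$.
\end{lem}

{\em Proof.} The number $T_i$ increases by one at rate $\mu_iY_i$, and decreases by one at rate
$\lambda_irI\{T_i>0\}+\mu_0T_i$. Both rates have mean $\lambda_ir$, which is the first claim. The balance equation for
$T_i^2$ is
$$
\mu_0\E T_i^2=\E[T_i(\mu_iY_i-\lambda_ir)]+\lambda_ir .
$$
Since $Y_i$ has variance $\rho_ir$, the number $w=\mu_0(\E T_i^2)^{1/2}$ satisfies
$w^2\le w\mu_i\sqrt{\rho_ir}+\lambda_ir\mu_0$. This gives the second claim.
$\Box$

{\em Proof of Theorem~\ref{th-tokens}.} (i) By Lemma~\ref{lem-T}, $\pr\{T_i=0\}\to0$, and both $\mu_0T_i/r$ and $T_i/r$
tend to $0$ in $L^2$. Let $\bar X$ be the vector of configuration counts with tokens included, and $\bar x=\bar X/r$. Then
$\bar x-x^r(\infty)\Rightarrow0$, so it suffices to show that $\bar x\Rightarrow x^*$.

We use the balance equation for $F(\bar x)$. Put $\Lambda=(1+N(\bar x))^\alpha$; its moments are bounded in $r$. Any
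transition changes $rF(\bar x)$ by $O(\Lambda)$. An arrival that replaces a token does not change $\bar x$. Expiries, and
arrivals that find no token, contribute
$$
O\Big(\sum_i\E\big[\Lambda\,(\mu_0T_i/r+\lambda_iI\{T_i=0\})\big]\Big)=o(1)
$$
to the mean drift, by the Cauchy--Schwarz inequality.

There remain the departures of customers, each combined with the placement of a token. After a departure along $(k,i)$,
the token can be placed back along $(k,i)$. So the combined transition increases $rF(\bar x)$ by at most
$O(r^{-\min\{\alpha,1\}}\Lambda)$. Now fix edges $(k,i)$ and $(k',i)$, and let $A$ be the event that $k'=e_i$ or
$\bar X_{k'-e_i}\ge2$. On $A$, the edge $(k',i)$ is available after the departure too. So a departure along $(k,i)$
changes $rF(\bar x)$ by at most $-(\Delta_{k,i}(\bar x)-\Delta_{k',i}(\bar x))^+$, up to an error of the same order. Such
departures occur at rate at least $\mu_i(\bar X_k-T_i)$. Since the total mean drift is zero,
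$$
\E\big[\bar x_k\,(\Delta_{k,i}(\bar x)-\Delta_{k',i}(\bar x))^+;\,A\big]\to0 .
$$
Let $\chi(x)=1$ if $k'=e_i$, and $\chi(x)=\min\{1,x_{k'-e_i}\}$ otherwise. Then $\chi(\bar x)\le I\{A\}+1/r$. So any limit
in distribution $x$ of $\bar x$ satisfies
$$
\chi(x)\,x_k\,(\Delta_{k,i}(x)-\Delta_{k',i}(x))^+=0 .
$$
This holds for every pair of edges of a common type, and $x\in\cx$. By Lemma~\ref{lem-SI}, $x=x^*$.

(ii) Use the rates \eqref{eq-rates}, and define $(x,S,J)$ with tokens ignored. In particular, $J_i$ is the configuration
of actual customers that a type $i$ arrival would create. The generator acts on functions of $x$ exactly as in
Section~\ref{sec-limits}. So the proof of Lemma~\ref{lem-limit} applies unchanged, except for property \eqref{eq-price}.
That property holds whenever the system has no tokens. By Lemma~\ref{lem-T},
$$
\pr\Big\{\sum_iT_i>0\Big\}\le\sum_i\E T_i\le\frac r{\mu_0(r)}\sum_i\lambda_i\le\nu\,\frac r{\mu_0(r)}\sum_i\rho_i .
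$$
The right side vanishes when $r\to\infty$ and then $\nu\downarrow0$. Since \eqref{eq-price} defines a closed set, it holds
under every limit law. Lemma~\ref{lem-transfer} carries over with the same proof, and
Sections~\ref{sec-device}--\ref{sec-sharp} use the discipline only through these two lemmas.

Finally, if $\mu_0(r)/r$ does not tend to $0$, then (ii) applies along a subsequence of $r$. Taking $B$ in
Theorem~\ref{th-four} so large that $\kappa\sqrt B>1$ gives a system in which $x^r(\infty)$ does not converge to $x^*$.
$\Box$

\section{Discussion}
\label{sec-discussion}

The tokens of \cite{St13} are a necessary part of the algorithm, if its guarantee is to hold for all rates. They occupy a
vanishing fraction of the system, yet in the worst case they make the difference between near-optimal packing and
essentially none. In the path \eqref{eq-path} their role is easy to locate. When $a$ leaves a server $ab$, a token can hold
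its place at once, and $c$ does not get the chance to take the server. Without tokens, a configuration that is invisible on
the fluid scale diverts a flow of servers that is not. The same examples separate the open system from the closed one,
since in the closed system Greedy-D itself converges to $x^*$ \cite[Theorem 2]{St13}.

The examples are not meant to describe typical traffic. The load of type $b$ is smaller than any exponential in $-1/\alpha$
as $\alpha\to0$. The separation $\nu$ of the service rates comes from a compactness argument, and we give no explicit value
for it. In Theorem~\ref{th-sharp} the numbers of types and resources grow with $B$ and $1/\epsilon$.

We do not know whether a fixed configuration set can force a loss for every $\alpha$ when all service rates are equal, or
when there is a single resource. We also do not know whether $\sqrt B$ is the true order of the worst case for four types.
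Finally, our construction does not cover the token-free version of GSS \cite{SZ13}, whose weights change with the scale.

\end{document}
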